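\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\ga}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pset}{\mathcal{B}(P,\eps,\mathrm{w})}

\begin{document}

\title{On condition numbers and the distance to multiplicity
of eigenvalues of matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\la_0$ be a simple eigenvalue, with condition number $k$, of a
regular $n\times n$ matrix polynomial whose coefficients are perturbed
in weighted spectral norms. Under certain nondegeneracy assumptions,
Papathanasiou and Psarrakos used $k$ to bound from above the distance to
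the matrix polynomials for which $\la_0$ is multiple. We prove, without
these assumptions, that the distance lies between $1/(3kb)$ and
$1/(kb)$, where $b$ is given in closed form. Both constants are best
possible, and the upper bound is strictly smaller than the earlier one
whenever the latter applies. For $n\ge2$, we also find the exact
coefficient of $1/k$, with an explicit error bound. The two-sided
estimate holds for semisimple eigenvalues as well, for the distance to
a higher algebraic multiplicity with no loss of geometric multiplicity.
For nonsingular leading coefficients and positive weights, an upper
bound proportional to $1/k$ is obtained for every Jordan structure.
\end{abstract}

% -------------------------------------------------------
\section{Introduction}

The condition number of an eigenvalue describes its response to
infinitesimal perturbations. A recurring principle of numerical linear
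algebra says that it also carries information about finite
perturbations: an ill-conditioned problem should lie near an ill-posed
one \cite{Dem}. For a simple eigenvalue, becoming ill-posed means
becoming multiple.

Between 1970 and 1972, Ruhe \cite{Ruhe}, Wilkinson \cite{Wil72} and
Kahan \cite{Kah} confirmed this principle for matrices; see also
\cite{Wil84}. In 2000, Tisseur \cite{Tis} studied the condition number
of a simple eigenvalue of a matrix polynomial $P(\la)$, and in 2009,
Papathanasiou and Psarrakos carried Wilkinson's argument over to that
setting. In the notation of Section~\ref{prelim}, their result
\cite[Theorem 4]{PP09} reads as follows. Let $P(\la)$ have a nonsingular
leading coefficient and a simple eigenvalue $\la_0$, with unit right and
left eigenvectors $x$ and $y$. If $P'(\la_0)$ is nonsingular and
$P'(\la_0)^*y$ is not a multiple of $x$, then
\begin{equation}\label{old}
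 \dist(P,\la_0)\le
 \frac{\|P'(\la_0)\|\,\|P'(\la_0)^{-1}\|\,\|P(\la_0)\|}
 {k(P,\la_0)\left(\|y^*P'(\la_0)\|^2-|y^*P'(\la_0)x|^2\right)^{1/2}} .
\end{equation}
This estimate is one-sided, and it can exceed the distance by an
arbitrarily large factor. The condition number theorem of Dedieu and
Tisseur \cite{DT} is an equality, but it concerns the condition number
of an eigenvector.

A second line of work treats the distance by optimization. In 1999,
Malyshev \cite{Mal} expressed it, for matrices, as the maximum of a
singular value. His method gives lower and upper bounds for matrix
polynomials \cite{KLP,PP08,Psa}. Karow and Mengi \cite{KM} obtained a
singular value characterization, under qualification assumptions, when
only the constant coefficient is perturbed, and a lower bound in
general. Das and Bora \cite{DB} gave optimization formulas and bounds
for two other norms. A recent survey is \cite{NP}. To our knowledge,
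these works contain no closed expression in the condition number that
determines the weighted distance up to an absolute constant.

In this article, we give such an expression. The next section contains
the definitions and two lemmas. In Section~\ref{main}, we prove that
\[
  \frac13\,\le\, b\;k(P,\la_0)\,\dist(P,\la_0)\,\le\,1
\]
for every simple eigenvalue of a regular matrix polynomial of order
$n\ge2$. Here $b$ is computed directly from the weights, $\la_0$,
$P(\la_0)$ and $P'(\la_0)$. Both constants are optimal, and the upper
bound strictly improves (\ref{old}). The proof also covers real
perturbations of real data, and semisimple eigenvalues whose algebraic
multiplicity is to be raised without lowering the geometric one. In
Section~\ref{leading}, we find, for simple eigenvalues and $n\ge2$, a
number $\theta$ such that
$\theta\,k(P,\la_0)\dist(P,\la_0)=1+O(1/k(P,\la_0))$, with an explicit
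error term that depends on the data. Finally, in
Section~\ref{defective}, we obtain an upper bound for eigenvalues of
arbitrary Jordan structure, assuming a nonsingular leading coefficient
and positive weights. Examples follow the theorems.

% -------------------------------------------------------
\section{Preliminaries on weighted perturbations}\label{prelim}

Throughout, $P(\la)=\sum_{j=0}^mA_j\la^j$, $m\ge1$, is an $n\times n$
complex matrix polynomial which is \emph{regular}, that is,
$\det P(\la)\not\equiv0$. The matrix $A_m$ may be singular, except in
Section~\ref{defective}. We fix an eigenvalue $\la_0\in\mathbb{C}$. Its
algebraic multiplicity $\nu$ is its order as a zero of $\det P(\la)$,
and its geometric multiplicity is $g=\dim\ker P(\la_0)$. It is
\emph{semisimple} if $\nu=g$, and \emph{simple} if $\nu=1$. We write
$\|\cdot\|$ for the euclidean and spectral norms, and $s_{\min}(\cdot)$
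for the smallest singular value.

\subsection{Condition number and distance}

Given weights $\mathrm{w}=\{w_0,\dots,w_m\}$ with $w_j\ge0$ and $w_0>0$,
let $\pset$ be the set of all
\[
 Q(\la)=P(\la)+\De(\la),\qquad
 \De(\la)=\sum_{j=0}^m\De_j\la^j,\qquad \|\De_j\|\le\eps w_j ,
\]
and put $\omega=\sum_jw_j|\la_0|^j$. If $p$ is the length of the longest
Jordan chain of $\la_0$, then $P(\la)^{-1}$ has a pole of order $p$ at
$\la_0$ \cite{GLR}. The \emph{condition number} of $\la_0$ is
\begin{equation}\label{cond}
 k=k(P,\la_0)=\omega\|R\|,\qquad
 R=\lim_{\la\to\la_0}(\la-\la_0)^pP(\la)^{-1}.
\end{equation}
For a simple eigenvalue with unit eigenvectors $x$ and $y$, this is the
number $\omega/|y^*P'(\la_0)x|$ used in (\ref{old}). For a multiple
eigenvalue, it is the number denoted by $\hat k(P,\la_0)$ in
\cite{PP09}.

We call $Q(\la)$ \emph{degenerate} if $\dim\ker Q(\la_0)\ge g$ and
$(\la-\la_0)^{\nu+1}$ divides $\det Q(\la)$, the case
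$\det Q(\la)\equiv0$ included. We define
\[
 \dist(P,\la_0)=\inf\{\eps>0:\ \pset\text{ contains a degenerate }Q(\la)\},
\]
with the conventions $\inf\emptyset=1/0=\infty$. If $\la_0$ is simple,
then $Q(\la)$ is degenerate exactly when it has $\la_0$ as a multiple
eigenvalue, so this is the distance in (\ref{old}).

\subsection{The median of the weights}

The numbers $a_j=w_j|\la_0|^j/\omega$ have sum $1$. Let $\ell$ be the
least index such that $a_0+\dots+a_\ell\ge1/2$. If $\la_0\ne0$, we set,
for any matrix polynomial $Q(\la)$,
\[
 \partial Q=Q'(\la_0)-\frac{\ell}{\la_0}\,Q(\la_0),\qquad
 e_j=\frac{(j-\ell)\,a_j}{|\la_0|},\qquad
 \phi=\frac{\overline{\la_0}}{|\la_0|}.
\]
If $\la_0=0$, then $\ell=0$, and we set $\partial Q=Q'(0)$, $\phi=1$,
$e_1=w_1/\omega$ and $e_j=0$ for $j\ne1$.

The elements of $\pset$ are obtained by taking
$\De_j=\phi^jw_jD_j/\omega$, with arbitrary matrices $D_j$ of norm at
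most $\eps\omega$. In this parametrization,
\begin{equation}\label{jet}
 \De(\la_0)=\sum_ja_jD_j,\qquad \partial\De=\phi\sum_je_jD_j .
\end{equation}
Put $\chi_j=0$ for $j<\ell$ and $\chi_j=1$ for $j>\ell$. Since
$\sum_{j>\ell}a_j\le1/2<\sum_{j\ge\ell}a_j$, there is a
$\chi_\ell\in[0,1]$ with $\sum_j\chi_ja_j=1/2$. The perturbation
\emph{generated by} two matrices $D_+$ and $D_-$ is the one with
$D_j=\chi_jD_++(1-\chi_j)D_-$. As $e_\ell=0$, it satisfies
\begin{equation}\label{split}
 \De(\la_0)=\tfrac12(D_++D_-),\qquad
 \partial\De=\phi\,(e_+D_+-e_-D_-),
\end{equation}
where $e_+=\sum_{j>\ell}e_j$ and $e_-=\sum_{j<\ell}|e_j|$. It yields an
element of $\pset$ whenever $\|D_\pm\|\le\eps\omega$.

\subsection{Two lemmas}

The first lemma is a form of a standard criterion; compare
\cite[Proposition 3]{PP09}.

\begin{lemma}\label{criterion}
A matrix polynomial $Q(\la)$ satisfies $\dim\ker Q(\la_0)\ge g$ and
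$(\la-\la_0)^{g+1}\mid\det Q(\la)$ if and only if there are $n\times g$
matrices $U,V$ with orthonormal columns such that
\[
 Q(\la_0)U=0,\qquad V^*Q(\la_0)=0,\qquad \det\big(V^*(\partial Q)U\big)=0 .
\]
\end{lemma}

\begin{proof}
Let $U,V$ satisfy the first two equations, so that
$V^*(\partial Q)U=V^*Q'(\la_0)U$. In orthonormal bases extending their
columns, and with $z=\la-\la_0$,
\begin{equation}\label{block}
 Q(\la)=\begin{bmatrix} zV^*(\partial Q)U+O(z^2)&O(z)\\
                        O(z)&B+O(z)\end{bmatrix}.
\end{equation}
The determinant of this matrix is
$z^g\det(V^*(\partial Q)U)\det B+O(z^{g+1})$. This proves sufficiency.
It also proves necessity when $\dim\ker Q(\la_0)=g$, because $B$ is then
nonsingular. If the kernel is larger, fix any $V$ with $V^*Q(\la_0)=0$.
The $g$ equations $V^*(\partial Q)u=0$ have a unit solution
$u\in\ker Q(\la_0)$, and we take $u$ as a column of $U$.
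\end{proof}

We need the following case of the norm-preserving dilation theorem
\cite{DKW,Par}: \emph{if the first row and the first column of a matrix
are prescribed and both have norm at most $1$, then the other entries
can be chosen so that the matrix has norm at most $1$.} For real data,
taking real parts gives a real completion. The use of this theorem to
remove a left and a right residual simultaneously is due to Kahan,
Parlett and Jiang \cite{KPJ}. The next lemma also controls the
derivative in (\ref{split}).

\begin{lemma}\label{dilation}
Let $M$ be an $n\times n$ matrix, $\eta>0$, and $u,v$ be vectors with
\[
 \|Mu\|,\ \|v^*M\|\le\eta
 \qquad\text{and}\qquad
 \|u\|^2,\ \|v\|^2\ge1+|v^*Mu|^2/\eta^2 .
\]
Then there are matrices $D_\pm$ with $\|D_\pm\|\le\eta$ such that, for
$E=(D_++D_-)/2$,
\[
 (M+E)u=0,\qquad v^*(M+E)=0,\qquad v^*(e_+D_+-e_-D_-)u=0 .
\]
They can be chosen real if $M,u,v$ are real.
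\end{lemma}

\begin{proof}
By scaling $M$, assume that $\eta=1$, and put $\ga=|v^*Mu|$. In
orthonormal bases that begin with $u/\|u\|$ in the domain and $v/\|v\|$
in the range, write
\[
 M=\begin{bmatrix}\mu&r^*\\ s&*\end{bmatrix}.
\]
Then $|\mu|\le\ga/(1+\ga^2)\le1/2$, and hence
\[
 \rho_0:=\frac{1+\sqrt{1-4|\mu|^2}}2
 \ge\frac12\left(1+\frac{|1-\ga^2|}{1+\ga^2}\right)\ge\frac1{1+\ga^2}.
\]
Thus $|\mu|^2+\|s\|^2=\|Mu\|^2/\|u\|^2\le\rho_0$. Since
$\rho_0-|\mu|^2=\rho_0^2$, we get $\|s\|\le\rho_0$. In the same way,
$\|r\|\le\rho_0$.

Choose $t_\pm\ge0$ with $t_++t_-=1$ and $e_+t_+=e_-t_-$. Set
$\rho_\pm=(1-4t_\pm^2|\mu|^2)^{1/2}$ and $\rho=(\rho_++\rho_-)/2$. The
function $t\mapsto(1-4t^2|\mu|^2)^{1/2}$ is concave on $[0,1]$, so
$\rho\ge\rho_0$. Therefore the first row and the first column of
\[
 D_\pm=-\begin{bmatrix}2t_\pm\mu&(\rho_\pm/\rho)\,r^*\\
                       (\rho_\pm/\rho)\,s&*\end{bmatrix}
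\]
have norm at most $1$, and the dilation theorem gives completions with
$\|D_\pm\|\le1$. The first row and column of $M+E$ vanish, and so does
the $(1,1)$ entry of $e_+D_+-e_-D_-$.
\end{proof}

% -------------------------------------------------------
\section{Distance from a semisimple eigenvalue to higher multiplicity}
\label{main}

Let $\la_0$ be semisimple. Put $M=P(\la_0)$ and $N=\partial P$, and let
$G$ be the Moore--Penrose inverse of $M$. Let the columns of $X$ and $Y$
be orthonormal bases of $\ker M$ and $\ker M^*$, respectively. By
Lemma~\ref{criterion}, the matrix $S=Y^*NX$ is nonsingular. Inverting
(\ref{block}) for $Q=P$, we find
\[
 R=XS^{-1}Y^*,\qquad k=\omega/\de,\qquad\text{where }\ \de=s_{\min}(S).
\]
In particular, $RNX=X$, $Y^*NR=Y^*$, $RNR=R$ and $MR=RM=0$. Consider
\[
 T_1=(I-RN)G,\qquad T_2=G(I-NR),\qquad H=G(N-NRN)G .
\]
Since $GM=I-XX^*$ and $MG=I-YY^*$, we have
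\begin{equation}\label{factor}
 I-RN=T_1M,\qquad I-NR=MT_2,\qquad N-NRN=MHM .
\end{equation}
We define $b=\max\{b_0,b_1,b_2,b_3\}$, where
\[
 b_0=\sum_j|e_j|,\qquad b_1=\de\|T_1\|,\qquad b_2=\de\|T_2\|,\qquad
 b_3=(\de\|H\|)^{1/2}.
\]
If $\la_0$ is simple, its unit eigenvectors can be normalized so that
$y^*Nx=y^*P'(\la_0)x=\de$. Then $R=xy^*/\de$, and
\begin{equation}\label{simple}
\begin{gathered}
 b_1=\|(\de I-xy^*N)G\|,\qquad b_2=\|G(\de I-Nxy^*)\|,\\
 b_3=\|G(\de N-Nxy^*N)G\|^{1/2}.
\end{gathered}
\end{equation}

The following theorem is our main result.

\begin{theorem}\label{twosided}
Let $\la_0$ be a simple or semisimple eigenvalue of a regular matrix
polynomial $P(\la)$, and let $\tau$ be the largest root of
$(\tau-b_1)(\tau-b_2)=b_0\tau+b_3^2$. Then
\[
 \frac1{3b\,k(P,\la_0)}\,\le\,\frac1{\tau\,k(P,\la_0)}\,\le\,
 \dist(P,\la_0)\,\le\,\frac1{b\,k(P,\la_0)} .
\]
If $b_0=0$, and in particular if only $A_0$ is perturbed, then $3$ can
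be replaced by $2$. If $\la_0$ and the coefficients of $P(\la)$ are
real, the same bounds hold when only real perturbations are admitted.
\end{theorem}

\begin{proof}
We begin with the lower bounds. The quadratic
$q(s)=(s-b_1)(s-b_2)-b_0s-b_3^2$ is nonpositive at $\max\{b_1,b_2\}$, so
$\tau$ is real and $\tau\ge\max\{b_1,b_2\}$. For $s\ge b$,
\[
 q(s)\ge(s-b)^2-b_0s-b^2=s\,(s-2b-b_0).
\]
Hence $\tau\le2b+b_0$, which gives the constants $3$ and $2$.

Let $Q(\la)\in\pset$ be degenerate, with $U,V$ as in
Lemma~\ref{criterion}. Put $\eta=\eps\omega$ and $t=k\eps=\eta/\de$. By
(\ref{jet}),
\[
 \|MU\|=\|\De(\la_0)U\|\le\eta,\qquad \|V^*M\|\le\eta,\qquad
 \|\partial\De\|\le b_0\eta .
\]
Set $Z_1=S^{-1}Y^*NU$ and $Z_2=V^*NXS^{-1}$. By (\ref{factor}),
$XZ_1=U-T_1MU$ and $Z_2Y^*=V^*-V^*MT_2$. Therefore
$s_{\min}(Z_i)\ge1-b_it$ for $i=1,2$. Again by (\ref{factor}),
\[
 V^*(\partial Q)U=Z_2SZ_1+V^*MHMU+V^*(\partial\De)U ,
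\]
and this matrix is singular. If $t\tau<1$, then $b_1t,b_2t<1$, and it
follows that
\[
 \de(1-b_1t)(1-b_2t)\le s_{\min}(Z_2SZ_1)
 \le\|H\|\eta^2+b_0\eta=\de\,(b_3^2t^2+b_0t).
\]
This says that $q(1/t)\le0$, although $1/t>\tau$. Consequently
$k\eps\tau\ge1$, and the lower bounds are proved.

For the upper bound, it suffices to find, for each $i$ with $b_i>0$,
matrices $D_\pm$ of norm at most $\de/b_i$ that generate a degenerate
$Q(\la)$; indeed, $\de/(\omega b_i)=1/(kb_i)$. Degeneracy will always
follow from (\ref{split}) and Lemma~\ref{criterion}. Using singular
vectors of $S$, choose unit vectors $x\in\ker M$ and $y\in\ker M^*$ with
$Y^*Nx=\de\,Y^*y$. Note that $y^*Nx=\de$.

\medskip\noindent
(i) Suppose that $b_0>0$. Take $D_+=-D_-=-\overline\phi\,\de\,yx^*/b_0$.
Then $Q(\la_0)=M$ and $\partial Q=N-\de yx^*$, so $Y^*(\partial Q)x=0$.

\medskip\noindent
(ii) Suppose that $b_1>0$. Choose a unit vector $z$ with
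$\|T_1z\|=\|T_1\|$, and let $u=T_1z/\|T_1\|$. Then $Y^*Nu=0$ and
$\|Mu\|=\|MGz\|/\|T_1\|\le\de/b_1$. Take $D_\pm=-Muu^*$. The matrix
$Q(\la_0)=M(I-uu^*)$ annihilates $u$ and the space
$\ker M\cap u^\perp$, whose dimension is at least $g-1$. Moreover,
$Y^*Q(\la_0)=0$ and $Y^*(\partial Q)u=0$. Thus Lemma~\ref{criterion}
applies with $V=Y$ and with $u$ as a column of $U$.

\medskip\noindent
(iii) The case $b_2>0$ is obtained from (ii) by exchanging left and
right. We choose a unit vector $z$ with $\|z^*T_2\|=\|T_2\|$, and take
$v^*=z^*T_2/\|T_2\|$, $D_\pm=-vv^*M$ and $U=X$.

\medskip\noindent
(iv) Suppose that $b_3>0$, and put $\eta=\de/b_3$, so that
$\eta^2\|H\|=\de$. Since $HY=0$ and $X^*H=0$, suitable multiples $s,r$
of singular vectors of $H$ satisfy
\[
 \|s\|=\|r\|=\eta,\qquad Y^*s=0,\qquad X^*r=0,\qquad r^*Hs=-\de .
\]
Let $\alpha_1=x^*RNGs$ and $\alpha_2=r^*GNRy$. There is a $\zeta\ne0$
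such that
\begin{equation}\label{zeta}
 |\zeta-\alpha_1|\ge1\qquad\text{and}\qquad|\zeta^{-1}-\alpha_2|\ge1 .
\end{equation}
Indeed, if $|\alpha_1|\ge|\alpha_2|$, take
$\zeta=-\operatorname{sgn}(\alpha_1)/(1+|\alpha_1|)$, where
$\operatorname{sgn}\alpha=\alpha/|\alpha|$ and $\operatorname{sgn}0=1$.
Otherwise, define $\zeta^{-1}$ from $\alpha_2$ in the same way. Now set
\[
 u=\zeta x+T_1s,\qquad v^*=\zeta^{-1}y^*+r^*T_2 .
\]
Then $Mu=s$, $v^*M=r^*$, $RNu=\zeta x$ and $v^*NR=\zeta^{-1}y^*$. By
(\ref{factor}) and $R=RNR$,
\begin{equation}\label{orth}
 v^*Nu=(v^*NR)N(RNu)+r^*Hs=0,\qquad Y^*Nu=\zeta\de\,Y^*y .
\end{equation}

Consider the $(g-1)$-dimensional spaces
$\mathcal X=\ker M\cap x^\perp$ and $\mathcal Y=\ker M^*\cap y^\perp$.
Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto
$\mathcal X^\perp$ and $\mathcal Y^\perp$; both equal $I$ if $\la_0$ is
simple. We have $M=\Pi_2M=M\Pi_1$ and the orthogonal decompositions
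\[
 \Pi_1u=(\zeta-\alpha_1)x+Gs,\qquad
 v^*\Pi_2=(\zeta^{-1}-\alpha_2)y^*+r^*G .
\]
Also $v^*Mu=r^*Gs$, so both $\|Gs\|$ and $\|r^*G\|$ are at least
$|v^*Mu|/\eta$. By (\ref{zeta}), Lemma~\ref{dilation} applies to
$\Pi_1u$ and $\Pi_2v$. Let $D_\pm$ and $E$ be the matrices it provides,
and let $Q(\la)$ be generated by $\Pi_2D_\pm\Pi_1$.

The matrix $Q(\la_0)=\Pi_2(M+E)\Pi_1$ annihilates the $g$-dimensional
space $\mathcal X+\mathbb{C}u$, and its adjoint annihilates the
$g$-dimensional space $\mathcal Y+\mathbb{C}v$. By (\ref{orth}) and
Lemma~\ref{dilation}, the vector
\[
 (\partial Q)u=Nu+\phi\,\Pi_2(e_+D_+-e_-D_-)\Pi_1u
\]
is orthogonal to $\mathcal Y+\mathbb{C}v$. Hence $Q(\la)$ is degenerate.

\medskip
For real data, $\phi=\pm1$ and all the choices in (i)--(iv) can be made
real. The lower bounds hold for all complex perturbations, and therefore
for the real ones.
\end{proof}

Keeping only $b_1$ and $b_2$, we get a bound of the same form as
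(\ref{old}).

\begin{corollary}\label{wilkinson}
Let $n\ge2$, and let $\la_0$ be a simple eigenvalue of a regular matrix
polynomial $P(\la)$, with unit right and left eigenvectors $x$ and $y$.
Then
\[
 \dist(P,\la_0)\le\frac1{b\,k(P,\la_0)}\le
 \frac{\|P(\la_0)\|}
 {k(P,\la_0)\,\max\{\|y^*P'(\la_0)\|,\|P'(\la_0)x\|\}} .
\]
\end{corollary}

\begin{proof}
Choose a unit vector $z\perp x$ with $|y^*Nz|^2=\|y^*N\|^2-\de^2$. By
(\ref{factor}) and (\ref{simple}),
\[
 b_1\|M\|\ge\|\de z-x\,y^*Nz\|=\|y^*N\|=\|y^*P'(\la_0)\| .
\]
In the same way, $b_2\|M\|\ge\|P'(\la_0)x\|$.
\end{proof}

Thus, whenever (\ref{old}) applies, its right-hand side exceeds $1/(kb)$
by a factor strictly greater than
$\|P'(\la_0)\|\,\|P'(\la_0)^{-1}\|\ge1$.

\begin{proposition}\label{sharp}
None of the constants $1$, $3$ and (for $b_0=0$) $2$ in
Theorem~\ref{twosided} can be improved, even for simple eigenvalues of
$2\times2$ pencils with nonsingular leading coefficients.
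\end{proposition}

\begin{proof}
Let $\la_0=0$, $w_0=1$ and $0<\de<1$. For
$P(\la)=\diag(\de\la,\,1+\la)$ and $w_1=0$, we have $k=1/\de$, $b_0=0$,
$b_1=b_2=\de$, $b=b_3=\sqrt\de$ and $\tau=\de+\sqrt\de$. Hence
$bk\dist(P,0)\ge b/\tau$, which tends to $1$ as $\de\to0$.

Next, let $w_1\in\{0,1\}$ and
\begin{equation}\label{pencil}
 P(\la)=\begin{bmatrix}\de\la&\la\\ \la&1\end{bmatrix}.
\end{equation}
Here $k=1/\de$, $b_0=w_1$, $b_3=1$ and $b=b_1=b_2=\sqrt{1+\de^2}$. For
$t=\de/(2+w_1)$, the pencil
\[
 Q(\la)=\begin{bmatrix}t^2+(\de-w_1t)\la&t+\la\\ t+\la&1\end{bmatrix}
\]
has determinant $-\la^2$ and lies in $\mathcal B(P,t+t^2,\mathrm w)$.
Therefore $\limsup_{\de\to0}bk\dist(P,0)\le1/(2+w_1)$.
\end{proof}

In the first of these examples, the distance behaves like $k^{-1/2}$,
and only $b_3$ detects this. If we append the diagonal entry $\la+L$ to
(\ref{pencil}), the distance does not increase, while the bound
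(\ref{old}) tends to infinity with $L$. So (\ref{old}) cannot be
reversed up to a constant.

For a numerical comparison, we take the example of
\cite[Section 4]{PP09},
\[
 P(\la)=I\la^2+
 \begin{bmatrix}1&0&2\\0&0&0.25\\0&0&-0.5\end{bmatrix}\la+
 \begin{bmatrix}0&0&8\\0&25&-\mathrm i\\0&0&15.25\end{bmatrix},
\]
with $\mathrm w=\{25.0379,\,2.2919,\,1\}$ and $\la_0=-1$. The upper
bounds reported there are $0.4991$ and, by the method of \cite{PP08},
$0.5991$. We have $\ell=0$, $k\cong30.09$,
$(b_0,b_1,b_2,b_3)\cong(0.1515,\,0.1621,\,0.0563,\,0.0890)$ and
$\tau\cong0.3666$. Theorem~\ref{twosided} gives
$0.090\le\dist(P,-1)\le0.206$.

% -------------------------------------------------------
\section{The leading term for a simple eigenvalue}\label{leading}

In this section, $n\ge2$ and $\la_0$ is simple, with $x,y$ as in
(\ref{simple}). We locate the distance more precisely when $k$ is large.
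Put
\[
 f_1=(y^*NG)^*,\quad f_2=GNx,\quad \beta=\|f_1\|+\|f_2\|,\quad
 \ga_1=\|G\|,\quad \ga_2=\|GNG\|,
\]
and define
\begin{equation}\label{theta}
 \theta=\min_{\xi\in\mathbb{R}}\ \sum_{j=0}^m
 \left((e_j-\xi a_j)^2+\beta^2a_j^2\right)^{1/2}.
\end{equation}
For instance, $\theta=\beta$ if only $A_0$ is perturbed, and
$\theta=\beta+w_1/w_0$ if $\la_0=0$. Since $x^*G=0$ and $Gy=0$, we have
$f_1\perp y$ and $f_2\perp x$, and (\ref{simple}) gives
\begin{equation}\label{compare}
 b_1\ge\|f_1\|,\qquad b_2\ge\|f_2\|,\qquad b\ge\de\ga_1>0 .
\end{equation}

\begin{lemma}\label{dual}
Let $\xi$ be a minimizer in (\ref{theta}). Then
$\max\{b_0,\beta\}\le\theta\le3b$ and $|\xi|\le2\theta$. Moreover, there
are $s_j\in[-1,1]$ such that, with $t_j=(1-s_j^2)^{1/2}$,
\[
 \sum_ja_js_j=0\qquad\text{and}\qquad
 \sum_je_js_j+\beta\sum_ja_jt_j=\theta .
\]
\end{lemma}

\begin{proof}
Clearly $\beta\le\theta\le b_0+\beta$, and $b_0+\beta\le3b$ by
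(\ref{compare}). Also
$b_0=\sum_j(e_j-\xi a_j)(2\chi_j-1)\le\theta$, and
$|\xi|\le\sum_j|e_j-\xi a_j|+b_0\le2\theta$.

Each summand in (\ref{theta}) is convex in $\xi$. If the $j$th one has a
value $h_j>0$ at the minimizer, its derivative there is $-a_js_j$ with
$s_j=(e_j-\xi a_j)/h_j$. If $h_j=0$, its subgradients are $-a_js_j$ with
$s_j\in[-1,1]$. By minimality, the $s_j$ can be chosen so that
$\sum_ja_js_j=0$. In both cases
$h_j=(e_j-\xi a_j)s_j+\beta a_jt_j$, and we sum over $j$.
\end{proof}

\begin{theorem}\label{asymptotic}
Let $n\ge2$, and let $\la_0$ be a simple eigenvalue of a regular matrix
polynomial $P(\la)$. Then
\[
 \big|\,\theta\,k(P,\la_0)\dist(P,\la_0)-1\,\big|\,\le\,
 \frac{\omega}{k(P,\la_0)}
 \left(\frac{9\ga_1}{b}+\frac{\ga_2}{b^2}\right).
\]
\end{theorem}

\begin{proof}
Let $\eta=\omega\dist(P,\la_0)$. By Theorem~\ref{twosided},
$0<\eta\le\de/b$. Hence $\ga_1\eta\le1$ and $\theta\eta\le3\de$. It
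suffices to prove that
\begin{equation}\label{goal}
 |\theta\eta-\de|\le9\de\ga_1\eta+\ga_2\eta^2 ,
\end{equation}
for we may then divide by $\de=\omega/k$ and use $\eta\le\de/b$.

First we bound $\de-\theta\eta$. By compactness, the distance is
attained at some $Q(\la)$, given by matrices $D_j$ with
$\|D_j\|\le\eta$. Let $u,v$ be the unit vectors of
Lemma~\ref{criterion}, and put
\[
 d_j=v^*D_ju,\qquad \rho=\sum_ja_j(\eta^2-|d_j|^2)^{1/2},\qquad
 \mu=v^*Mu=-\sum_ja_jd_j .
\]
We have $\|Mu\|,\|v^*M\|\le\eta$, and so
$|\mu|=|v^*MGMu|\le\ga_1\eta^2$. The component of $Mu=-\sum_ja_jD_ju$
orthogonal to $v$ has norm at most $\rho$. Thus $\|Mu\|\le\rho+|\mu|$,
and likewise $\|v^*M\|\le\rho+|\mu|$. The orthogonal decompositions
$u=(x^*u)x+GMu$ and $v^*=(v^*y)y^*+v^*MG$ show that
$|x^*u|\,|v^*y|\ge1-\ga_1^2\eta^2$. They also turn $v^*(\partial Q)u=0$
into
\[
 \de(v^*y)(x^*u)+(v^*y)f_1^*Mu+(x^*u)v^*Mf_2+v^*MGNGMu
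 +\phi\sum_je_jd_j=0 .
\]
By the Cauchy--Schwarz inequality for each $j$, and by
Lemma~\ref{dual},
\begin{align*}
 \de(1-\ga_1^2\eta^2)
 &\le\sum_j|e_j-\xi a_j|\,|d_j|+\beta\rho+(\beta+|\xi|)|\mu|+\ga_2\eta^2\\
 &\le\theta\eta+3\theta\ga_1\eta^2+\ga_2\eta^2 .
\end{align*}
If $\theta\eta\le\de$, this yields
$\de-\theta\eta\le4\de\ga_1\eta+\ga_2\eta^2$, and (\ref{goal}) holds.

Now we bound $\theta\eta-\de$. Choose unit vectors $\hat f_1\perp y$ and
$\hat f_2\perp x$ with $f_i=\|f_i\|\hat f_i$. Take $s_j,t_j$ from
Lemma~\ref{dual}, and let $t=\sum_ja_jt_j\in[0,1]$. For
$z\in\mathbb{C}$, put $\psi=zt\,\hat f_2^*G\hat f_1$, and define
$Q(\la)$ by
\[
 D_j=z\begin{bmatrix}y&\hat f_1\end{bmatrix}
 \begin{bmatrix}-\overline\phi s_j&t_j\\ t_j&\phi s_j\end{bmatrix}
 \begin{bmatrix}x^*\\ \hat f_2^*\end{bmatrix}+zt\psi\,yx^* .
\]
The $2\times2$ matrix is unitary, so $\|D_j\|\le|z|(1+\ga_1|z|)$. By
(\ref{jet}), $\De(\la_0)=zt(\hat f_1x^*+y\hat f_2^*+\psi yx^*)$. The
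vectors
\[
 u=x-zt\,G\hat f_1,\qquad v^*=y^*-zt\,\hat f_2^*G
\]
satisfy $x^*u=v^*y=1$ and $\hat f_2^*u=v^*\hat f_1=-\psi$. It follows
that $Q(\la_0)u=0$ and $v^*Q(\la_0)=0$, and that $v^*(\partial Q)u$ is
the polynomial
\[
 F(z)=\de-\theta z+z^2t^2\hat f_2^*GNG\hat f_1
      +\phi z\psi\sum_je_j\,(t-2t_j+\phi s_j\psi).
\]

Let $r>0$ satisfy $r(1+\ga_1r)=\eta$. A zero of $F$ in $|z|<r$ would
give a degenerate $Q(\la)$ with $\max_j\|D_j\|<\eta$, which is
impossible. By Rouch\'e's theorem, $|F(z)+\theta z|\ge\theta r$ at some
point of the circle $|z|=r$. Since $b_0\le\theta$, we obtain
\[
 \theta r\le\de+\ga_2r^2+\theta\ga_1r^2(2+\ga_1r).
\]
Adding $\theta\ga_1r^2$ to both sides, and using
$r^2(3+\ga_1r)\le3\eta^2$, we get
\[
 \theta\eta-\de\le\ga_2\eta^2+3\theta\ga_1\eta^2
 \le\ga_2\eta^2+9\de\ga_1\eta .
\]
This completes the proof of (\ref{goal}).
\end{proof}

Suppose, for instance, that $\la_0$ and the weights are fixed, and that
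$P(\la)$ tends to a matrix polynomial for which $\la_0$ is multiple with
geometric multiplicity one. Then $k\to\infty$, while $\ga_1$ and $\ga_2$
remain bounded because the rank of $P(\la_0)$ is constant. If the limit
of $b_0+\beta$ is positive, then $1/b$ is bounded too, and
\[
 \dist(P,\la_0)=\frac1{\theta\,k(P,\la_0)}
 +O\!\left(k(P,\la_0)^{-2}\right).
\]
For the pencil (\ref{pencil}) with $w_0=w_1=1$ and $\de=10^{-3}$, we
have $\theta=3$, $\ga_1=1$ and $\ga_2=0$. Theorem~\ref{asymptotic}
places the distance between $3.30\cdot10^{-4}$ and $3.37\cdot10^{-4}$,
whereas the bound (\ref{old}) exceeds $10^{-3}$.

% -------------------------------------------------------
\section{A Wilkinson-like bound for any Jordan structure}
\label{defective}

For matrices, Kahan \cite{Kah} showed that a spectral projector of large
norm forces a cluster of eigenvalues to be close to merging with the
rest of the spectrum. Here we prove a related statement for matrix
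polynomials, in which the eigenvalue stays fixed and the condition
number (\ref{cond}) is used. No matching lower bound is claimed when
$p\ge2$.

Assume that $\det A_m\ne0$. Let $C_P$ be the block companion matrix of
$P(\la)$. Its last block row is $-A_m^{-1}[A_0\ \cdots\ A_{m-1}]$, and
its only other nonzero blocks are identities on the superdiagonal.

\begin{theorem}\label{jordan}
Suppose that $\det A_m\ne0$ and that all the weights are positive. If
$\la_0$ is an eigenvalue of $P(\la)$ whose longest Jordan chain has
length $p$, then
\[
 \dist(P,\la_0)\,\le\,
 \frac{\omega\sqrt{1+|\la_0|^2}}{\min_jw_j}\cdot
 \frac{\|(C_P-\la_0I)^{p-1}\|}{k(P,\la_0)} .
\]
\end{theorem}

\begin{proof}
Define $W(\la)=\sum_{j<m}W_j\la^j$ by
\[
 [W_0\ \cdots\ W_{m-1}]=[I\ 0\ \cdots\ 0]\,(C_P-\la_0I)^{p-1}.
\]
For any $K(\la)=\sum_{j<m}K_j\la^j$, the row
$[K_0\ \cdots\ K_{m-1}]\,C_P$ consists of the coefficients of
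$\la K(\la)-K_{m-1}A_m^{-1}P(\la)$. By induction, there is a matrix
polynomial $L(\la)$ with $(\la-\la_0)^{p-1}I=W(\la)+L(\la)P(\la)$. Hence
$(\la-\la_0)W(\la)P(\la)^{-1}$ is holomorphic at $\la_0$, with value $R$
there.

Choose unit vectors $u,v$ with $u^*Rv=\|R\|$, and let
\[
 Q(\la)=P(\la)-\frac{\la-\la_0}{\|R\|}\,vu^*W(\la).
\]
Then $Q(\la_0)=P(\la_0)$, and
\[
 \det Q(\la)=\det P(\la)
 \left(1-\frac{(\la-\la_0)\,u^*W(\la)P(\la)^{-1}v}{\|R\|}\right).
\]
The last factor is holomorphic at $\la_0$ and vanishes there, so
$Q(\la)$ is degenerate. With $W_{-1}=W_m=0$, the coefficients of the
perturbation satisfy
\[
 \|\De_j\|\le\frac{\|W_{j-1}-\la_0W_j\|}{\|R\|}
 \le\frac{\sqrt{1+|\la_0|^2}\;\|(C_P-\la_0I)^{p-1}\|}{\|R\|}.
\]
Since $\|R\|=k/\omega$, the result follows.
\end{proof}

Equality occurs for every $p$. Let $J$ be the nilpotent Jordan block of
order $p$, and take $P(\la)=\de\la I-J$ with $\de>0$, $\la_0=0$ and
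$w_0=w_1=1$. Then $k=\de^{-p}$ and $\|C_P^{p-1}\|=\de^{1-p}$, so the
bound of Theorem~\ref{jordan} equals $\de$. The determinant of a
degenerate $Q(\la)$ has degree at most $p$ and is divisible by
$\la^{p+1}$, so it vanishes identically. This forces $\de I+\De_1$ to be
singular, and thus $\dist(P,0)=\de$.

% -------------------------------------------------------
\end{document}
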